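# Sharp Interference Thresholds for Totally Distributed Energy-Efficient Transmission in MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which the links of a multi-input multi-output (MIMO) interference channel, with a common circuit power and power budget, each maximize their own energy efficiency (EE). Pan et al. gave a sufficient condition for a unique Nash equilibrium (NE) and for convergence of asynchronous best responses. Their simulations also suggested that circuit power lowers the equilibrium EE and raises the spectral efficiency (SE). We determine how much interference each of these four properties tolerates in the worst case, over any number of links with $M\ge2$ transmit antennas and full-column-rank direct channels. Let $\Gamma$ bound the signal-to-noise ratio (SNR) at a transmit power equal to the circuit power. Let the signal-to-interference ratio (SIR) compare the cross channels with the weakest modes of the direct channels they connect. As $\Gamma\to\infty$ with $M$ fixed, uniqueness, convergence and the EE law share the SIR threshold $\frac{M-1}{M}\frac{\ln\Gamma}{\ln\ln\Gamma}$, whereas the SE law has the threshold $\frac{(M-1)^2}{2M}\frac{(\ln\Gamma)^2}{\ln\ln\Gamma}$. The two laws are considered without a power constraint. Just below the first threshold, some five-link networks have three equilibria, and in other networks doubling the circuit power multiplies the sum-EE by an unbounded factor. We also give a non-asymptotic condition for uniqueness and convergence.

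## I. Introduction

In a network without a coordinator, each link can measure its own channel and interference and choose the covariance matrix that delivers the most bits per joule. Pan et al. [1] proposed this scheme for MIMO interference channels as the asynchronous distributed energy-efficient (ADEE) algorithm. It needs neither synchronization nor messages between links. A designer who uses it wants to know whether it settles, whether the outcome is unique, and how the outcome responds to the power drawn by the hardware.

The answers in [1] are partial. Its condition for uniqueness and convergence forces the ratio of direct gain to cross gain to exceed the square of the SNR (Remark 2). Its laws on circuit power are proved for isolated links and only observed numerically under interference. This paper finds the asymptotically exact worst-case range of all four statements.

### A. Related Work

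For rate-maximizing links with square invertible direct channels, Scutari et al. [2] proved uniqueness and asynchronous convergence when a matrix of normalized cross gains has spectral radius below one. This criterion does not involve the SNR. For single-antenna EE games on flat channels, uniqueness follows from the standard functions of Yates [3]; see [4], [5].

Multi-carrier EE games are treated in [4]–[7], and the MIMO game in [1] and, most recently to our knowledge, by Thiran et al. [8]. The conditions of [7], [8] combine a bound on the cross gains with a Lipschitz assumption on the optimal transmit powers. The authors of [8] note that this assumption is hard to verify and leave its simplification open. These works give sufficient conditions and do not locate a threshold. Braess-type paradoxes are known in other wireless games [9], but we know of no earlier theorem on the circuit power laws for interfering MIMO links.

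We use the known form of the EE-optimal input [10], the projection property of water-filling [2], and the nested-set argument for asynchronous iterations [11]. Our measure of perturbations is a shifted and truncated version of the infinitesimal form [12] of Thompson's metric [13].

### B. Contributions

The results below concern full-column-rank direct channels and the SNR and SIR of Definition 1.

1. We find the worst-case SIR threshold for uniqueness and for convergence, including its leading constant. It is sublogarithmic in the SNR and holds uniformly in the number of links and the power budget. It is also unbounded, so the criterion of [2] does not carry over to EE.
2. We give an explicit sufficient condition. With four transmit antennas and SNR up to 60 dB, an SIR of about 13 dB suffices. The condition of [1] asks for at least 120 dB at that SNR when the budget is at least the circuit power.
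3. We settle the circuit power laws in the absence of a power constraint. Neither holds in general. Each holds link by link above its own sharp threshold, and the two thresholds have different orders.

Section II gives the model and the main theorem. Section III treats uniqueness and convergence, and Section IV treats the circuit power. Section V shows that the conditions are tight, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. We write $\pm\mathbf X\preceq\mathbf Y$ for $-\mathbf Y\preceq\mathbf X\preceq\mathbf Y$. The maps $(\cdot)^+$ and $\min\{\cdot,m\}$ act on the eigenvalues of a Hermitian matrix. Rates are in nats. Asymptotic notation refers to $\Gamma\to\infty$ with $M$ and the tolerance $\delta$ fixed, uniformly in all other parameters.

## II. System Model and Problem Formulation

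There are $K$ links. The channel from transmitter $j$ to receiver $k$ is $\mathbf H_{j,k}\in\mathbb C^{N\times M}$, and every $\mathbf H_{k,k}$ has rank $M$. Link $k$ chooses $\mathbf Q_k\succeq\mathbf 0$ with $\operatorname{tr}\mathbf Q_k\le P_T\in(0,\infty]$. With circuit power $c>0$, its interference-plus-noise covariance, SE and EE are
$$
\mathbf R_k=\mathbf I+\sum_{j\ne k}\mathbf H_{j,k}\mathbf Q_j\mathbf H_{j,k}^H,\qquad
C_k=\ln\det(\mathbf I+\mathbf H_{k,k}^H\mathbf R_k^{-1}\mathbf H_{k,k}\mathbf Q_k),\qquad
\mathrm{EE}_k=\frac{C_k}{\operatorname{tr}\mathbf Q_k+c}.
$$
Let $\mathbf F_k$ be the maximizer of $\mathrm{EE}_k$ given the other strategies. An NE is a fixed point of $\mathbf F=(\mathbf F_k)_k$.

In the ADEE algorithm, every link replaces $\mathbf Q_k$ by $\mathbf F_k$ infinitely often. It may use outdated strategies of the other links, provided their time stamps tend to infinity.

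**Definition 1.** Let $\sigma_k=1/\lambda_{\min}(\mathbf H_{k,k}^H\mathbf H_{k,k})$, $S>0$ and $\Gamma\ge e^2$. The channels and $c$ form an *$(S,\Gamma)$-network* if, for every $k$,
$$
c\|\mathbf H_{k,k}\|^2\le\Gamma,\qquad
\sum_{j\ne k}\max\{\sigma_j,\sigma_k\}\,\mathbf H_{j,k}\mathbf H_{j,k}^H\preceq\frac1S\mathbf I. \tag{1}
$$

Thus $\Gamma$ bounds the SNR from above and $S$ bounds the SIR from below. If all direct channels equal $\sqrt g\,\mathbf I$, the second inequality says that the aggregate cross gain at each receiver is at most $g/S$.

We consider four properties of a network.

- **(U)** For every $P_T$, there is exactly one NE.
- **(A)** For every $P_T$, the ADEE algorithm converges from every initial point under every schedule.
- **(E)** For $P_T=\infty$ and circuit powers $0<c'<c''\le c$, every NE at $c''$ has a smaller sum-EE than every NE at $c'$.
- **(R)** In the same setting, every NE at $c''$ has a larger sum-SE than every NE at $c'$.

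For each property X, let $S_{\rm X}(\Gamma)$ be the infimum of the $S$ for which all $(S,\Gamma)$-networks, with any number of links, have X. Put $L=\ln\Gamma$.

**Theorem 1.** *Fix $N\ge M\ge2$. As $\Gamma\to\infty$,*
$$
S_{\rm U}\sim S_{\rm A}\sim S_{\rm E}\sim\frac{M-1}{M}\,\frac{L}{\ln L},
\qquad
S_{\rm R}\sim\frac{(M-1)^2}{2M}\,\frac{L^2}{\ln L}.
$$

The proof is completed in Section V. Throughout, we use
$$
h(x)=\begin{cases}\ln x-1+1/x,&x\ge1,\\0,&0<x<1,\end{cases}
\qquad \Psi(S)=MS\,h(S/2),\qquad D=(M-1)L .
$$

The thresholds correspond to $\Psi(S)=D$ and $\Psi(S)=D^2$, for the following reason. A link with $M-1$ clean modes has a water level of about $c/D$. A neighbor can place interference of about $c/\Psi(S)$ on its remaining mode. If this interference reaches the water level, the mode acts as a switch. If it exceeds $c/D^2$, increasing it already lowers the power sent on that mode.

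**Remark 1 - Other ranks.** If all direct channels have a common rank $r$, best responses lie in their row spaces. Restricting to these spaces, as in [1], [2], gives the same results with $r$ in place of $M$. In this case $\sigma_k$ is defined by the smallest nonzero eigenvalue.

## III. Uniqueness of the NE and Convergence of the ADEE Algorithm

### A. Per-Link Best Response

We drop the index $k$ when one link is considered, and write $\mathbf H=\mathbf H_{k,k}$. Let $\mathbf Z=(\mathbf H^H\mathbf R^{-1}\mathbf H)^{-1}$ have eigenvalues $z_1\le\dots\le z_M=\zeta$. Define $\mu_E$ and $\mu_T$ by
$$
\mu_E\sum_i h(\mu_E/z_i)=c,\qquad \sum_i(\mu_T-z_i)^+=P_T, \tag{2}
$$
with $\mu_T=\infty$ if $P_T=\infty$. The link is *capped* if $\mu_T<\mu_E$. Put
$$
\mu=\min\{\mu_E,\mu_T\},\qquad q_i=(\mu-z_i)^+,\qquad P=\sum_iq_i,\qquad C=\sum_i\big(\ln(\mu/z_i)\big)^+ .
$$
Finally, let $\rho=\zeta$ for a capped link and $\rho=P/C$ otherwise.

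**Lemma 1.** *The unique best response is $\mathbf F=(\mu\mathbf I-\mathbf Z)^+$. An uncapped link has $\mu C=P+c$, so its EE is $1/\mu$. In an $(S,\Gamma)$-network, for every $x>1$:*

(a) $C\le ML$ *and* $C\le D+(\ln(\mu/\zeta))^+$;

(b) $\mu\le\max\{c/(Mh(x)),\,x\zeta\}$;

(c) $P/C\le\mu$ *and* $\rho\le\max\{\mu,x\zeta\}/\ln x$.

For $S>2$, define
$$
u=\min\Big\{P_T,\frac{c}{Mh(S/2)}\Big\},\qquad \nu=\frac uS\le\frac{c}{\Psi(S)},\qquad n_k=2\sigma_k+\nu .
$$
Let $\mathcal B_k$ be the set of admissible $\mathbf Q_k\preceq(u+S\sigma_k)\mathbf I$, and let $\mathcal B=\prod_k\mathcal B_k$.

**Lemma 2.** *In an $(S,\Gamma)$-network with $S>2$, the map $\mathbf F$ sends $\mathcal B$ into itself, and every ADEE trajectory eventually stays in $\mathcal B$. On $\mathcal B$ we have $\sigma_k\mathbf R_k\preceq n_k\mathbf I$ and $\mathbf Z_k\preceq n_k\mathbf I$.*

### B. Sensitivity of the Best Response

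Let the strategies and $c$ move along Lipschitz curves in a parameter $t$. All the quantities above that we differentiate are then Lipschitz in $t$. Statements about their derivatives, denoted by dots, hold for almost every $t$. Put $a_i=\dot z_i/z_i$.

**Lemma 3.** *The following statements hold.*

(a) *If $\dot{\mathbf R}\preceq\eta\mathbf R$ for a real $\eta$, then $\dot{\mathbf Z}\preceq\eta\mathbf Z$ and $a_i\le\eta$. The same holds with all inequalities reversed.*

(b) *An uncapped link satisfies*
$$C\dot\mu=\dot c+\sum_iq_ia_i. \tag{3}$$
*For any link, $\pm\dot{\mathbf R}\preceq\eta\mathbf R$ implies $|\dot\mu|\le\eta\rho+\mu|\dot c|/c$.*

(c) *If $\zeta<\mu$, then $\dot{\mathbf F}=\dot\mu\mathbf I-\dot{\mathbf Z}$. In all cases, for each choice of sign,*
$$\pm\dot{\mathbf F}\preceq\big((\pm\dot\mu)^++\sqrt M\|\dot{\mathbf Z}\|\big)\mathbf I. \tag{4}$$

(d) *If $\mathbf Q\in\mathcal B$ and $\pm\dot{\mathbf R}\preceq\eta\mathbf E$, where $\mathbf 0\preceq\mathbf E\preceq\mathbf R$ and $\sigma\mathbf E\preceq\omega\mathbf I$, then*
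$$\pm\dot{\mathbf Z}\preceq\eta\big[(\sqrt n+\sqrt\omega)^2\mathbf I-\mathbf Z\big].$$

For parameters $m\in(0,\infty]$ and $T\in(0,S]$, set
$$
\boldsymbol\Phi_k(\mathbf Q_k)=\min\{\mathbf Q_k,m\}+T\sigma_k\mathbf I .
$$
We say that $\mathbf Q_k$ has *speed* at most $\eta$ if $\pm\dot{\mathbf Q}_k\preceq\eta\boldsymbol\Phi_k(\mathbf Q_k)$. If all links have speed at most $\eta$, then (1) gives
$$
\pm\dot{\mathbf R}_k\preceq\eta\mathbf E_k,\qquad
\mathbf E_k:=\sum_{j\ne k}\mathbf H_{j,k}\boldsymbol\Phi_j\mathbf H_{j,k}^H\preceq\mathbf R_k,\qquad
\sigma_k\mathbf E_k\preceq\frac{m+T\sigma_k}{S}\mathbf I. \tag{5}
$$

**Lemma 4.** *Fix $c$, $P_T$ and $\beta<1$. Suppose that along every Lipschitz curve in $\mathcal B$ on which all links have speed at most $\eta$, all best responses have speed at most $\beta\eta$. Then the NE is unique, and every ADEE trajectory converges to it.*

Lemmas 1–4 are proved in Appendix A.

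### C. Conditions for Uniqueness and Convergence

**Theorem 2.** *An $(S,\Gamma)$-network has properties* (U) *and* (A) *if*
$$
S>\max\{3M,\;4+4\sqrt M\}\qquad\text{and}\qquad S\,h(S/2)\ge2\ln\Gamma .
$$

*Proof:* Take $m=\infty$ and $T=S$, and let all speeds be at most $\eta$. An uncapped link has $c/C\ge c/(ML)\ge2\nu$ and $\rho=\mu-c/C$. A capped link has $\mu\ge P_T/M\ge3\nu$ and $\rho\le n$. In both cases,
$$\mu\ge2\nu,\qquad \rho\le\mu-2\nu+2\sigma .$$

If $\zeta<\mu$, Lemma 3 gives $\|\dot{\mathbf F}\|\le\eta(\rho+n)\le\eta(\mu-\nu+4\sigma)$. On the other hand, $\lambda_{\min}(\boldsymbol\Phi(\mathbf F))\ge\mu-\nu+(S-2)\sigma$.

If $\zeta\ge\mu$, then $2\nu\le n$, so $\rho\le n\le4\sigma$. Hence $\|\dot{\mathbf F}\|\le\eta(4+4\sqrt M)\sigma$ by (4), while $\lambda_{\min}(\boldsymbol\Phi(\mathbf F))\ge S\sigma$.

In either case,
$$\|\dot{\mathbf F}\|\le\eta\big[\lambda_{\min}(\boldsymbol\Phi(\mathbf F))-(S-4-4\sqrt M)\sigma\big].$$
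Since $\boldsymbol\Phi$ is bounded on $\mathcal B$, Lemma 4 applies. $\square$

**Remark 2 - Comparison with [1].** For $M=4$ and $\Gamma=10^6$, Theorem 2 holds with $S=20$. The condition in [1, Theorem 2] implies
$$\|\mathbf H_{j,k}\|^2/\|\mathbf H_{k,k}\|^2<(P_T\|\mathbf H_{k,k}\|^2)^{-2},$$
because the minimum eigenvalue appearing there is at most $1/P_T$. For a link with $c\|\mathbf H_{k,k}\|^2=10^6$ and $P_T\ge c$, this bound is at most $10^{-12}$. The derivation in [1] also holds the water level fixed and takes all modes to be active. We do not rely on it.

Theorem 2 has the right order. The sharp constant needs the truncation $m$ and Lemma 3(d).

**Lemma 5.** *Let $M\ge2$, $\delta\in(0,1)$ and $\Psi(S)\ge(1+\delta)D$, and let $\Gamma$ be large enough in terms of $M$ and $\delta$. There are $\gamma,\beta\in(0,1)$ and $B$, depending only on $\delta$, with the following property for $m=\gamma u$ and $T=\sqrt S$. If $\mathbf Q\in\mathcal B$ and all links have speed at most $\eta$, then every best response has speed at most $\beta\eta+B|\dot c|/c$. Here $u$, $\mathcal B$ and $\boldsymbol\Phi_k$ are evaluated at the current $c$.*

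*Proof:* See Appendix B. $\square$

Lemmas 4 and 5 give the following result.

**Theorem 3.** *For $M\ge2$ and $\delta\in(0,1)$ there is $\Gamma_0(M,\delta)$ such that every $(S,\Gamma)$-network with $\Gamma\ge\Gamma_0$ and $\Psi(S)\ge(1+\delta)D$ has properties* (U) *and* (A).

## IV. Impact of the Circuit Power on the Equilibrium

As in [1, Theorem 4], we now take $P_T=\infty$. An $(S,\Gamma)$-network remains one when $c$ decreases, so Theorem 3 gives a unique NE at every smaller circuit power.

**Theorem 4.** *Let $M\ge2$, $\delta\in(0,1)$ and $\Gamma\ge\Gamma_1(M,\delta)$. Consider an $(S,\Gamma)$-network with $P_T=\infty$, and let the circuit power range over $(0,c]$.*

(a) *If $\Psi(S)\ge(1+\delta)D$, the equilibrium EE of every link strictly decreases with the circuit power.*

(b) *If $\Psi(S)\ge(1+\delta)D^2$, the equilibrium SE of every link strictly increases with the circuit power.*

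*Proof:* See Appendix C. $\square$

**Remark 3 - One stream per link.** For $M=1$, all four properties hold at any interference level. With $x=\mu/z$, equation (3) shows that the unconstrained optimal power $q$ satisfies
$$
\frac{d\ln q}{d\ln z}=\frac1{\ln x}-\frac1{x-1}\in\Big(0,\frac12\Big).
$$
By Lemma 3(a), $\mathbf F$ is therefore a contraction in the metric $\max_k|\ln(Q_k/Q_k')|$, which gives (U) and (A).

For $P_T=\infty$, the power $q$ is increasing and homogeneous in $(z,c)$. Iterating from zero shows that the equilibrium powers are nondecreasing in $c$ and that their ratios to $c$ are nonincreasing. Hence $\mu$ strictly increases. So does $x$, since $xh(x)=c/z$ and $z/c$ strictly decreases. This gives (E) and (R), so the thresholds of Theorem 1 are caused by spatial multiplexing.

## V. Tightness of the Conditions

**Theorem 5.** *Let $N\ge M\ge2$, $\delta\in(0,1)$ and $\Gamma\ge\Gamma_2(M,\delta)$. There are $(S,\Gamma)$-networks with $c=1$ and the following properties.*

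(a) *For $\Psi(S)=(1-\delta)D$: the network has five links. For every $P_T\ge1$, it has at least three NEs, and simultaneous best responses oscillate forever from some initial point.*

(b) *For $\Psi(S)=(1-\delta)D$ and $P_T=\infty$: the NE is unique at every circuit power. Raising the circuit power from $1/2$ to $1$ multiplies the sum-EE by $\Omega(L/\ln L)$.*

(c) *For $\Psi(S)=(1-\delta)D^2$ and $P_T=\infty$: the NE is unique at every circuit power. Raising the circuit power from $1/2$ to $1$ lowers the sum-SE.*

*Proof:* See Appendix D. $\square$

For $N=M$, the examples have direct channels $\sqrt\Gamma\,\mathbf I$ and diagonal cross channels, so they are also multi-carrier networks. In (a), the spectral radius used in [2], [8] equals $1/S\to0$. The rate game on these channels thus has a unique NE while the EE game does not. In particular, the Lipschitz assumption of [8] cannot simply be dropped.

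*Proof of Theorem 1:* The class of $(S,\Gamma)$-networks shrinks as $S$ grows. Theorems 3–5 therefore give $\Psi(S_{\rm X})\sim D$ for X = U, A, E, and $\Psi(S_{\rm R})\sim D^2$. Since $\Psi(S)\sim MS\ln S$, inversion gives the stated formulas. $\square$

## VI. Conclusion

For a fixed number $M\ge2$ of streams and high SNR, totally distributed EE maximization has two worst-case interference thresholds. The first governs uniqueness, convergence and the decrease of EE with circuit power. The second, larger by a factor of order $\ln\Gamma$, governs the increase of SE.

These statements concern the worst network in each class. The examples are specially designed and do not contradict the averaged simulations of [1]. We have not determined the thresholds for typical fading channels, or the circuit power laws under a binding power budget.

## Appendix A: Proofs of Lemmas 1–4

Let $\mathbf H^\dagger=(\mathbf H^H\mathbf H)^{-1}\mathbf H^H$ and $\mathbf W=\mathbf Z\mathbf H^H\mathbf R^{-1}$. Direct calculation gives
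$$
\mathbf W\mathbf R\mathbf W^H=\mathbf Z,\qquad
\dot{\mathbf Z}=\mathbf W\dot{\mathbf R}\mathbf W^H,\qquad
(\mathbf W-\mathbf H^\dagger)\mathbf R(\mathbf W-\mathbf H^\dagger)^H=\mathbf H^\dagger\mathbf R\mathbf H^{\dagger H}-\mathbf Z. \tag{6}
$$
Since $\|\mathbf H^\dagger\|^2=\sigma$, it follows that $\mathbf Z\preceq\mathbf H^\dagger\mathbf R\mathbf H^{\dagger H}\preceq\sigma\|\mathbf R\|\mathbf I$.

**Lemma 1.** For a given trace $P$, water-filling uniquely maximizes the rate, and $dC/dP=1/\mu$. The derivative of $C/(P+c)$ in $P$ thus has the sign of $c-(\mu C-P)$. Moreover, $\mu C-P=\mu\sum_ih(\mu/z_i)$ is strictly increasing for $\mu>z_1$. This proves the first two assertions.

For (a), $\mathbf R\succeq\mathbf I$ gives $z_i\ge c/\Gamma$. Hence $x_i=\mu/z_i$ satisfies $x_ih(x_i)\le\Gamma$. Since $h\ge1$ on $[e^2,\infty)$, we get $x_i\le\Gamma$, and both bounds follow.

For (b), if $\mu>x\zeta$, then $M\mu h(x)\le c$.

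For (c), note that $(\mu-z)/\ln(\mu/z)=\int_0^1\mu^\theta z^{1-\theta}d\theta$ increases in both arguments. For an active mode it is at most $\mu$. With $\bar\mu=\max\{\mu,x\zeta\}$, it is also at most its value at $(\bar\mu,\bar\mu/x)$, which is below $\bar\mu/\ln x$. The ratio $P/C$ is a weighted average of these quantities. Finally, $\zeta\le x\zeta/\ln x$ covers the capped case. $\square$

**Lemma 2.** Suppose that $\mathbf Q_j\preceq(v+S\sigma_j)\mathbf I$ for all $j\ne k$. By (1), $\sigma_k\mathbf R_k\preceq(2\sigma_k+v/S)\mathbf I$, and hence $\zeta\le2\sigma_k+v/S$. Lemma 1(b) with $x=S/2$, together with $\|\mathbf F_k\|\le\min\{P_T,\mu\}$, gives
$$\mathbf F_k\preceq(\max\{u,v/2\}+S\sigma_k)\mathbf I .$$
Taking $v=u$ proves the assertions about $\mathcal B$.

Along a trajectory, all current and outdated strategies still in use obey the hypothesis for some $v\ge u$. After finitely many steps, every link has updated and all older data have been discarded. The hypothesis then holds with $\max\{u,v/2\}$. Finitely many repetitions give $v=u$. $\square$

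**Lemma 3.** Part (a) follows from (6) and the monotonicity of eigenvalues.

For (b), differentiate the $C^1$ equation (2) for $\mu_E$. Its left side has derivative $C$ in $\mu_E$ and derivative $-q_i/z_i$ in $z_i$. This gives (3), because $\dot\mu=\dot\mu_E$ almost everywhere on the set where $\mu=\mu_E$. The bound for an uncapped link follows from $c/C\le\mu$. For a capped link, $\mu_T$ changes by at most $\max_i|\Delta z_i|$, so $|\dot\mu|\le\eta\zeta$.

The first statement in (c) is immediate. For (4), change $\mu$ and $\mathbf Z$ in turn. Changing $\mu$ adds a matrix whose eigenvalues lie between $0$ and $\Delta\mu$. Changing $\mathbf Z$ adds a matrix of Frobenius norm at most $\sqrt M\|\Delta\mathbf Z\|$, since $(\cdot)^+$ is the projection onto the semidefinite cone.

For (d), let $\mathbf v$ be a unit vector. By (6) and Lemma 2,
$$
\|\mathbf E^{1/2}\mathbf W^H\mathbf v\|
\le\|\mathbf R^{1/2}(\mathbf W-\mathbf H^\dagger)^H\mathbf v\|+\|\mathbf E^{1/2}\mathbf H^{\dagger H}\mathbf v\|
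\le\sqrt{n-\mathbf v^H\mathbf Z\mathbf v}+\sqrt\omega .
$$
Squaring gives $\mathbf W\mathbf E\mathbf W^H\preceq(\sqrt n+\sqrt\omega)^2\mathbf I-\mathbf Z$. Since $\pm\dot{\mathbf Z}\preceq\eta\mathbf W\mathbf E\mathbf W^H$, the claim follows. $\square$

**Lemma 4.** Brouwer's theorem gives an NE $\mathbf Q^\star\in\mathcal B$. Since $\boldsymbol\Phi_k\succeq T\sigma_k\mathbf I$, all straight segments in $\mathcal B_k$, parametrized by $[0,1]$, have speed at most some $\bar\eta$.

Let $\mathcal X_k^i$ be the set of endpoints of Lipschitz curves $[0,1]\to\mathcal B_k$ that start at $\mathbf Q_k^\star$ and have speed at most $\beta^i\bar\eta$. The products $\mathcal X^i=\prod_k\mathcal X_k^i$ are nested, with $\mathcal X^0=\mathcal B$. Their diameters tend to zero, and $\mathbf F(\mathcal X^i)\subseteq\mathcal X^{i+1}$ by hypothesis.

As in Lemma 2, a trajectory that eventually stays in $\mathcal X^i$ eventually stays in $\mathcal X^{i+1}$. Every trajectory therefore converges to $\mathbf Q^\star$. Any NE is a constant trajectory, so it equals $\mathbf Q^\star$. $\square$

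## Appendix B: Proof of Lemma 5

The hypothesis forces $S\to\infty$. Choose $\gamma>0$ with
$$(\sqrt{1+2\gamma}+\sqrt{2\gamma})^2\le1+\delta/8,$$
and put $\beta=1-\delta/160$, $B=\max\{160/\delta,\,3/\gamma\}$ and $\omega=(m+T\sigma)/S$.

We first show that
$$\max\{\mu,T\zeta\}\le3u+2T\sigma. \tag{7}$$
Indeed, $T\zeta\le Tn=2T\sigma+u/T$. If $u=P_T$, then $\mu\le u+n$. Otherwise, use Lemma 1(b) with $x=T$, noting that $h(S/2)/h(T)\to2$.

By (7) and Lemma 1(c),
$$\mu\le B(m+T\sigma),\qquad \rho+n+\omega=o(m+T\sigma). \tag{8}$$

In each of three cases, we will find a matrix $\mathbf G$ that commutes with $\mathbf Z$, has norm $O(\rho+n+\omega)$, and satisfies
$$
\pm\dot{\mathbf F}\preceq\eta\mathbf G+\frac{|\dot c|}{c}\mu\mathbf I,\qquad
\mathbf G\preceq\beta(\mathbf F+T\sigma\mathbf I),\qquad
\mu\mathbf I\preceq B(\mathbf F+T\sigma\mathbf I). \tag{9}
$$
By (8), the last two inequalities also hold with $m\mathbf I$ in place of $\mathbf F$. The matrices commute, so they then hold with $\min\{\mathbf F,m\}$ in place of $\mathbf F$, which proves the lemma. In each case, the first inequality in (9) follows from (5) and Lemma 3.

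*Case 1: $\sigma\ge\gamma\nu$.* Take $\mathbf G=(\rho+\sqrt M\,n)\mathbf I$. Here $n\le(2+1/\gamma)\sigma=o(T\sigma)$, so
$$\mathbf F+T\sigma\mathbf I\succeq(\mu-n+T\sigma)\mathbf I\succeq(\mu+T\sigma/2)\mathbf I .$$
Also $\rho\le(\mu+Tn)/\ln T=o(\mu+T\sigma)$. This gives (9).

*Case 2: $\sigma<\gamma\nu$ and $\zeta\le\mu/20$.* All modes are active, and we take $\mathbf G=(\rho+\zeta)\mathbf I$. Lemma 1(c) with $x=20$ gives $\mathbf G\preceq0.4\mu\mathbf I$, whereas $\mathbf F\succeq0.95\mu\mathbf I$. This gives (9).

*Case 3: $\sigma<\gamma\nu$ and $\zeta>\mu/20$.* Now
$$n\le(1+2\gamma)\nu\le(1+\delta/8)\nu,\qquad \omega\le2\gamma\nu,\qquad \mu\le40\nu .$$
A capped link has $\mu\ge S\nu/M$, so this link is uncapped. Lemma 1(a) and $c\ge(1+\delta)D\nu$ give
$$
\mu\ge\frac cC\ge\frac{c}{D+3}\ge(1+\delta/2)\nu .
$$
Hence all modes are active, and $\mathbf F\succeq(\delta\nu/4)\mathbf I\succeq(\delta\mu/160)\mathbf I$. Moreover,
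$$\rho=P/C\le M\mu^2/c=o(\nu),$$
because $\nu/c\to0$.

Following Lemma 3(d), take $\mathbf G=[\rho+(\sqrt n+\sqrt\omega)^2]\mathbf I-\mathbf Z$. Then
$$
\mathbf G\preceq(1+\delta/4)\nu\mathbf I-\mathbf Z\preceq\mathbf F-(\delta\nu/4)\mathbf I\preceq\beta\mathbf F,
$$
where the last step uses $\mathbf F\preceq40\nu\mathbf I$. This gives (9). $\square$

## Appendix C: Proof of Theorem 4

Let the circuit power, again denoted by $c$, range over a compact interval $[c',c'']$ of permitted values. Use $t=\ln c$, so that $\dot c=c$. Define
$$\mathbf Q^{(0)}(t)=\mathbf 0,\qquad \mathbf Q^{(\ell+1)}(t)=\mathbf F(\mathbf Q^{(\ell)}(t)).$$
These curves are Lipschitz, lie in $\mathcal B$, and converge pointwise to the NE by Theorem 3. By Lemma 5 and induction, all their speeds are at most $\eta_0=B/(1-\beta)$.

We will bound $\dot\mu/\mu$ and $\dot C$ for each best response from below by positive constants independent of $\ell$. Integrating over $t$ and letting $\ell\to\infty$ then proves the theorem, because $\mathrm{EE}=1/\mu$. Note that $P$ and $n$ are bounded independently of $\ell$ and $t$.

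### A. The EE law

We prove by induction on $\ell$ that
$$\|\dot{\mathbf Q}_j\|\le4(c+\sqrt{c\sigma_j})\quad\text{for all }j. \tag{10}$$
Assume (10) and consider the best response of link $k$. Call the link *strong* if $\sigma\le c/T$, and *weak* otherwise.

*Strong links.* We have $\pm\dot{\mathbf R}\preceq\eta\mathbf R$ with $\eta=\eta_0$. Since $\sqrt T\,n=o(c)$, Lemma 1(b) with $x=\sqrt T$ gives $\mu=o(c)$. Thus $P=o(c)$ and $C\ge c/\mu\to\infty$. Lemma 3 gives $\|\dot{\mathbf F}\|=o(c)$, which preserves (10).

*Weak links.* Put $y=\sqrt{c/\sigma}<\sqrt T$. Since $c+\sqrt{c\sigma_j}\le(y^2+y)\max\{\sigma_j,\sigma_k\}$, (1) and (10) give $\pm\dot{\mathbf R}\preceq\eta\mathbf R$ with
$$\eta=4(y^2+y)/S .$$
Lemma 1(b) with $x=8$ gives $\mu\le c+16\sigma$. For $x\ge1$,
$$\tfrac12(1-1/x)^2\le h(x)\le\tfrac12(\ln x)^2 .$$
Substitution in (2) gives $\sum_iq_i^2\le2c\mu$ and $c\le\mu C^2/2$. Therefore
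$$
P\le\sqrt{2Mc\mu}=O\big(c(1+1/y)\big),\qquad c/C\le\sqrt{c\mu/2}\le3c(1+1/y).
$$
Since $y^2<\sqrt S$, it follows that
$$\eta(c+2P)=O\big(c(1+y)^2/S\big)=o(c). \tag{11}$$
By (3) and (4), $\|\dot{\mathbf F}\|\le c/C+O(\eta(c+\sigma))$. Here
$$\eta(c+\sigma)=4c(1+1/y)(1+y^2)/S=o\big(c(1+1/y)\big).$$
As $c/y=\sqrt{c\sigma}$, (10) is preserved again.

For both kinds of link, $\eta P\le c/2$. Dividing (3) by $\mu C=c+P$ gives
$$
\frac{\dot\mu}{\mu}\ge\frac{c-\eta P}{c+P}\ge\frac{c}{2(c+P)}. \tag{12}
$$
This proves (a).

### B. The SE law

Now let $\Psi(S)\ge(1+\delta)D^2$. We prove by induction on $\ell$ that
$$\dot{\mathbf Q}_j\preceq\mathbf Q_j+T\sigma_j\mathbf I\quad\text{for all }j. \tag{13}$$
Assume (13). By (1) and Lemma 2,
$$\dot{\mathbf R}\preceq\mathbf R-(1-T/S)\mathbf I\preceq\big(1-\sigma/(2n)\big)\mathbf R .$$
Thus $\mathbf Z-\dot{\mathbf Z}\succeq\mathbf 0$ and $b_i:=1-a_i\ge\sigma/(2n)$. Equation (3) becomes
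$$\mu-\dot\mu=\frac1C\sum_iq_ib_i\ge0. \tag{14}$$

Suppose first that $\mu\ge(1+C)\zeta$. Then all modes are active and $q_i\ge Cz_i$. By (14),
$$\mu-\dot\mu\ge\sum_iz_ib_i=\operatorname{tr}(\mathbf Z-\dot{\mathbf Z}).$$
Hence $\mathbf F-\dot{\mathbf F}=(\mu-\dot\mu)\mathbf I-(\mathbf Z-\dot{\mathbf Z})\succeq\mathbf 0$, which preserves (13).

Suppose instead that $\mu<(1+C)\zeta$. Lemma 1(a) gives $C\le D+\ln(1+ML)=(1+o(1))D$. Therefore
$$
n\ge\zeta>\frac{\mu}{1+C}\ge\frac{c}{C(1+C)}\ge(1+\delta/2)\nu .
$$
This forces $\sigma\ge\delta\nu/4$, and so $n\le(2+4/\delta)\sigma$.

Inequality (4) applies to any curve of the form $(\mu\mathbf I-\mathbf Z)^+$. Apply it to $\mathbf F/c=((\mu/c)\mathbf I-\mathbf Z/c)^+$, whose water level has a nonpositive derivative by (14). We obtain
$$
\dot{\mathbf F}-\mathbf F\preceq\sqrt M\,\|\dot{\mathbf Z}-\mathbf Z\|\,\mathbf I\preceq\sqrt M(1+\eta_0)n\mathbf I\preceq T\sigma\mathbf I .
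$$
This completes the induction.

Let $\mathcal A\ne\emptyset$ be the set of active modes. Almost everywhere,
$$
\dot C=\sum_{i\in\mathcal A}\Big(\frac{\dot\mu}{\mu}-a_i\Big)
=\sum_{i\in\mathcal A}b_i\Big(1-\frac{|\mathcal A|q_i}{\mu C}\Big),
$$
where the second equality uses (14).

For a strong link, $C\ge2M$, so the second expression is at least $\sigma/(4n)$. For a weak link, (11) and (12) show that each term of the first expression is at least
$$\frac{c-\eta(c+2P)}{c+P}\ge\frac{c}{2(c+P)} .$$
This proves (b). $\square$

## Appendix D: Proof of Theorem 5

### A. Common construction

Take $\mathbf H_{k,k}=\sqrt\Gamma\,\mathbf I$ and $\mathbf H_{j,k}=\sqrt\Gamma\operatorname{diag}(\sqrt{\alpha_{jk,i}})_{i\le M}$, appending zero rows if $N>M$. We call $\alpha_{jk,i}$ the gain from $j$ to $k$ on mode $i$. Unspecified gains are zero. Each mode will have at most one interferer, with gain at most $1/S$, so (1) holds for $c\le1$.

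Best responses to diagonal strategies are diagonal. A network whose interference graph is acyclic has a unique NE, obtained link by link.

For $c\in[1/2,1]$, divide all powers by $c$. The circuit power becomes $1$, and mode $i$ of link $k$ sees the noise
$$s+\sum_j\alpha_{jk,i}q_{j,i},\qquad s=\frac1{c\Gamma}.$$
In these units the original EE is $1/(c\mu)$. By (2), an uncapped link satisfies
$$\mu>\hat\mu\quad\Longleftrightarrow\quad\hat\mu\sum_ih(\hat\mu/z_i)<1. \tag{15}$$

Let $\mu_r(z)$ solve $r\mu h(\mu/z)=1$, and put $p(z)=\mu_M(z)-z$. As $z\to0$, (2) and (3) give
$$
\mu_r(z)\sim\frac1{r\ln(1/z)},\qquad p(z)\sim\mu_M(z),\qquad
\frac{d\ln\mu_r}{d\ln z}\sim\frac{d\ln p}{d\ln z}\sim\frac1{\ln(1/z)}. \tag{16}
$$

Form a chain of links $J_0,\dots,J_3$, in which $J_{i-1}$ interferes with $J_i$ with gain $1/S$ on every mode. Their powers per mode are $p_0=p(s)$ and $p_i=p(s+p_{i-1}/S)$. Let $\varepsilon_i=d\ln p_i/d\ln s$.

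In all three parts of the theorem, $\ln S\asymp\ln L$, and $s$ is smaller than every power of $1/L$. Applying (16) successively gives, uniformly for $c\in[1/2,1]$,
$$
p_0\sim\frac1{ML},\qquad p_1\asymp\frac1{\ln L},\qquad p_2\sim p_3\sim\frac1{M\ln S},\qquad
\varepsilon_i\asymp\frac1{L(\ln L)^i}. \tag{17}
$$
In particular, $p_2/S\sim1/\Psi(S)$. We also write $\mu^\circ(s)=\mu_{M-1}(s)\sim1/D$.

### B. Proof of part (a)

Take $c=1$, $\theta=\frac12\min\{\delta,1/M\}$ and $b=(1+\theta)\mu^\circ$. Use $J_0,J_1,J_2$ and two further links $A_1,A_2$.

Let $J_2$ interfere with mode $i$ of $A_i$, with the gain chosen so that the noise on that mode is $b$. This gain is at most $1/S$, since $p_2/S\sim1/((1-\delta)D)$ and $1+\theta<1/(1-\delta)$. Let $A_i$ interfere with the other link $A_{3-i}$ on mode $i$, with gain $1/S$.

Denote by $y_i$ the power of $A_i$ on mode $i$. The best responses are $y_1=g(y_2)$ and $y_2=g(y_1)$. Here $g(y)=(\mu(y)-b)^+$, and $\mu(y)$ is the water level for the noise levels
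$$(b,\ s+y/S,\ s,\dots,s).$$
The function $g$ is continuous and bounded, since $\mu(y)\le\mu_1(b)=o(1)$. It vanishes near $0$, since $\mu(0)=\mu^\circ<b$.

Now take $y=\theta\mu^\circ$ and $\hat\mu=(1+2\theta)\mu^\circ$. The expression in (15) is at most
$$
\hat\mu\,[O(\ln S)+(M-2)L]=\frac{(1+2\theta)(M-2)}{M-1}+o(1)<1 .
$$
Hence $g(y)>\hat\mu-b=y$.

By the intermediate value theorem, $g$ has the fixed point $0$, a fixed point in $(0,\theta\mu^\circ)$, and a fixed point $y^\star>\theta\mu^\circ$. Each gives an NE with $y_1=y_2$. All transmit powers are $o(1)$, so a budget $P_T\ge1$ is inactive.

Finally, start the chain at its equilibrium and take diagonal strategies with $(y_1,y_2)=(0,y^\star)$. Simultaneous updates then alternate between $(y^\star,0)$ and $(0,y^\star)$.

### C. Proof of part (b)

Use $J_0,J_1,J_2$, links $A_1,\dots,A_M$, and $\lceil L\rceil$ identical links $V$. Let $J_2$ interfere with mode $i$ of $A_i$ with gain $\alpha$. Choose $\alpha$ so that $b(s)=s+\alpha p_2(s)$ equals $\mu^\circ(s)$ at $s=1/\Gamma$. As before, $\alpha\le1/S$. Let $A_i$ interfere with mode $i$ of every $V$, with gain $1/S$. The graph is acyclic.

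At $c=1$, the water level of $A_i$ is $\mu^\circ=b$, so $A_i$ sends nothing on mode $i$. Every $V$ is free of interference and has EE equal to $1/\mu_M(1/\Gamma)\sim ML$. The sum-EE is therefore $\Omega(L^2)$.

At $c=1/2$, the value of $s$ doubles. By (16), $\mu^\circ$ grows by the factor $1+(\ln2+o(1))/L$. By (17), $b$ grows only by the factor $1+o(1/L)$. Thus
$$\hat\mu:=\Big(1+\frac1{2L}\Big)b\le\Big(1-\frac1{10L}\Big)\mu^\circ .$$
For $A_i$, the expression in (15) is
$$
(M-1)\hat\mu\,h(\hat\mu/s)+\hat\mu\,h(\hat\mu/b)\le\frac{\hat\mu}{\mu^\circ}+\frac{\hat\mu}{8L^2}<1 .
$$
So $A_i$ now sends at least $b/(2L)\asymp L^{-2}$ on mode $i$.

Every mode of every $V$ consequently sees noise at least $L^{-4}$. Its EE is at most $2/\mu_M(L^{-4})=O(\ln L)$. Each of the other $M+3$ links has EE at most $2ML$ by Lemma 1(a). The sum-EE at $c=1/2$ is thus $O(L\ln L)$, which proves (b).

### D. Proof of part (c)

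Use $J_0,\dots,J_3$, links $A_1,\dots,A_M$, and a number of identical links $V$ to be chosen below. Link $A_i$ receives interference from $J_2$ on mode $i$ with gain $1/S$, and from $J_3$ on all other modes with gain $L^3/\Gamma$. As before, $A_i$ interferes with mode $i$ of every $V$ with gain $1/S$. The graph is acyclic.

Let primes denote derivatives in $\ln s$. The noise levels of $A_i$ are $b=s+p_2/S$ on mode $i$ and $w=s+L^3p_3/\Gamma$ on the other modes. By (17),
$$
b\sim\frac1{(1-\delta)D^2},\qquad \frac{b'}b\sim\varepsilon_2,\qquad
\ln\frac1w\sim L,\qquad 0\le\frac{w'}w\le\frac sw+\varepsilon_3=o(\varepsilon_2).
$$
For fixed $\lambda>0$, the expression in (15) at $\hat\mu=\lambda/D$ tends to $\lambda$. Hence $A_i$ has $\mu\sim1/D$, all its modes are active, and $C\sim D$. Equation (3) gives
$$
C\mu'=(\mu-b)\frac{b'}b+(M-1)(\mu-w)\frac{w'}w\sim\mu\varepsilon_2 ,
$$
so that $\mu'\sim(1-\delta)b\varepsilon_2$. The power $y=\mu-b$ sent on mode $i$ therefore satisfies $y'\sim-\delta b\varepsilon_2$.

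Every mode of $V$ sees the noise $z=s+y/S$. We have $z'=s+y'/S<0$, because $b\varepsilon_2/S$ is at least a fixed power of $1/L$. The SE of $V$ is $M\ln x$, where $Mxh(x)=1/z$. It is thus strictly increasing in $s$, and so strictly decreasing in $c\in[1/2,1]$.

Each $V$ loses the same positive amount of SE between $c=1/2$ and $c=1$, and it affects no other link. With sufficiently many links $V$, the sum-SE decreases. $\square$
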